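# A Short Proof that Experimental Design and Data Freshness Decouple

Claude

*Autonomous unpublished manuscript*

## Abstract

Si Salem (2024) bounds the regret of jointly selecting experimental designs and data-freshness windows by a variance regret, a bias regret, and two path lengths. This paper gives a short, self-contained proof of that theorem. The proof compares both the policy and the comparator with one design-free benchmark, using an exact formula for the prediction error. For regularized designs, the only ones the original proof treats, the formula leaves just two one-line estimates. One further elementary lemma covers the whole simplex, on which the theorem was stated. We also determine which coefficients the variance regret can carry.

## 1 Introduction

A predictor that is retrained on costly labels requires two recurring decisions. The first is which experiments to run, and it governs the variance of the predictions. The second is how much old data to keep, and under concept drift it governs their bias. The decisions interact, because a design affects every later model trained on its labels.

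Si Salem [5, Theorem 1] showed that they can nevertheless be made by separate online policies, at a cost proportional to the movement of the designs. The argument parallels the reduction for online learning with memory of Anava et al. [1], which has been extended to moving comparators [7] and to varying memory lengths [4]. That reduction takes Lipschitz losses as a hypothesis. In [5], establishing and summing the necessary estimates takes eight auxiliary results beyond the bias–variance formula (Lemmas 1–6, Theorem 2 and Proposition 3). They differentiate a matrix inverse, bound the resulting gradient, split the bias into two perturbations, and control a sum of squared movements. They also require every design to be regularized, that is, bounded away from the boundary of the simplex. The theorem as stated has no such restriction, and optimal designs can lie on the boundary. We know of no other proof, which leads to the following question:

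*Can the decoupling be read directly from the prediction error, for all designs?*

We show that it can. The prediction error equals a design-free benchmark, plus the optimality gap of the averaged design, plus a correction that vanishes when the design is constant. For regularized designs the correction is visibly proportional to the movement. For arbitrary designs, the gap pays for any excess. The proof uses no derivatives and invokes no result of [5].

Several ingredients have earlier sources. The bias–variance formula, and the fact that a constant design has design-free bias, appear in [5, Proposition 1 and Lemma 5]. Charging memory to movement comes from [1, 7]. Our Lemma 1 combines the Gauss–Markov inequality with the reweighting behind Elfving's theorem [2] and the multiplicative algorithm for optimal designs [3, 6]. Our contribution is to use these facts to let the optimality gap replace a Lipschitz bound.

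Section 2 fixes the model and states the error formula. Section 3 states the theorem and its sharpness, and the appendix contains all proofs.

## 2 Problem Formulation

### 2.1 System Model

We use the model of [5], whose boundedness and spanning assumptions are listed in Appendix A.

**Data Collection.** Let $\triangle_{\mathcal X}$ be the probability simplex over a finite pool $\mathcal X\subset\mathbb R^d$, and let $V(\pi)=\sum_x\pi_x xx^\top$. At time $s$, the design $\pi_s\in\triangle_{\mathcal X}$ assigns $M\pi_{s,x}$ measurements to experiment $x$. Their labels sum to
$$Y_{s,x}\sim\mathcal N\big(M\pi_{s,x}\,x\cdot\beta_s^\star,\;M\pi_{s,x}\sigma^2\big),$$
where $\beta^\star_s$ is the current true model and $\sigma>0$. All noises are independent. We write $\kappa=\sigma^2/M$.

**Model Retraining.** At time $t>\tau$, a window $k\in\mathcal T=\{0,\dots,\tau\}$ selects the last $n=k+1$ datasets. Their average design and least-squares estimator are
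$$\bar\pi=\frac1n\sum_{s=t-k}^t\pi_s,\qquad \hat\beta_t=\frac{1}{nM}V(\bar\pi)^{-1}\sum_{s=t-k}^t\sum_xY_{s,x}\,x .$$
For a singular matrix, the inverse means the Moore–Penrose inverse.

**Model Deployment.** A query $x_t\in\mathcal Z$ arrives with label $y_t\sim\mathcal N(x_t\cdot\beta_t^\star,\sigma^2)$, and the policy pays $\xi_t=(y_t-x_t\cdot\hat\beta_t)^2$. The queries, models and designs do not depend on the label noise. If they are random, we condition on them.

### 2.2 Policies and Performance Metric

**Design Objective.** Let $v_t(\pi)=x_t^\top V(\pi)^{-1}x_t$ if $x_t$ lies in the range of $V(\pi)$, and $v_t(\pi)=\infty$ otherwise. Define
$$r_t=\inf_{\pi\in\triangle_{\mathcal X}}\sqrt{v_t(\pi)},\qquad g_t(\pi)=v_t(\pi)-r_t^2\ge0,\qquad a_x(\pi)=x_t^\top V(\pi)^{-1}x .$$
We call $g_t$ the *gap* and the $a_x$ the *prediction weights*. If $v_t(\pi)$ and $v_t(\pi')$ are finite, then
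$$\sum_x\pi_xa_x(\pi)\,x=x_t,\qquad \sum_x\pi_xa_x(\pi)a_x(\pi')=v_t(\pi').\tag{1}$$
The first identity reads $V(\pi)V(\pi)^{-1}x_t=x_t$. The second is its inner product with $V(\pi')^{-1}x_t$.

**Prediction Error and Bias–Variance Tradeoff.** For a design sequence $\Pi=(\pi_s)_s$ and a fixed window $k$, let $f_t(k;\Pi)$ be the expected squared prediction error. We set it to $\infty$ if $v_t(\bar\pi)=\infty$, since the query is then not estimable. Our benchmark, which does not depend on the designs, is
$$h_t(k)=\sigma^2+\frac{\kappa r_t^2}{n}+b^2,\qquad b=x_t\cdot\Big(\frac1n\sum_{s=t-k}^t\beta_s^\star-\beta_t^\star\Big).$$

**Proposition 1.** *If $v_t(\bar\pi)<\infty$, then*
$$f_t(k;\Pi)=h_t(k)+\frac\kappa n\,g_t(\bar\pi)+2be+e^2,\tag{2}$$
*where*
$$e=\frac1n\sum_{s=t-k}^t\sum_x(\pi_{s,x}-\bar\pi_x)\,a_x(\bar\pi)\;x\cdot\beta_s^\star .$$

See Appendix B.1 for the proof.

**Performance Metric.** A policy produces designs $\Pi=(\pi_t)_t$ and windows $(\tau_t)_t$. Its regret against designs $\Pi^\star=(\pi^\star_t)_t$ and windows $(\tau_t^\star)_t$ is
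$$\mathfrak R_T=\mathbb E\sum_{t=\tau+1}^T\big[\xi_t-f_t(\tau_t^\star;\Pi^\star)\big].$$
As in [5], the policy's cost in slot $t$ is $\mathbb E[\xi_t]$. The comparator in [5] is optimal in hindsight, whereas here it may be arbitrary.

## 3 Theoretical Analysis

### 3.1 Decoupling of Designs and Windows

**Variance Reduction Policy.** This policy selects $\pi_t$ from past designs and queries. Its regret against the best sequence of designs is
$$\mathfrak R_T^v=\mathbb E\sum_{t=1}^Tg_t(\pi_t).$$

**Bias Reduction Policy.** This policy selects $\tau_t$ from past windows and errors. Its regret against the best sequence of windows, for the designs actually played, is
$$\mathfrak R_T^b=\mathbb E\sum_{t=\tau+1}^T\Big[\xi_t-\min_{j\in\mathcal T}f_t(j;\Pi)\Big].$$

**VBR Policy.** The variance and bias reduction (VBR) policy runs the two together. Let $P_T^v=\mathbb E\sum_{t<T}\|\pi_{t+1}-\pi_t\|_1$ be the path length of its designs, and let $P_T^{\star,v}$ be that of $\Pi^\star$.

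**Theorem 1.** *Suppose Assumptions 1–3 hold. Let $c>\kappa$, or let $c=\kappa$ and the policy's designs be regularized (Definition 1). Then, for every comparator with designs in $\triangle_{\mathcal X}$ and windows in $\mathcal T$, the VBR policy satisfies*
$$\mathfrak R_T\le\mathfrak R_T^b+c\,\mathfrak R_T^v+\mathcal O\big(P_T^v+P_T^{\star,v}\big).\tag{4}$$
*The implied constant depends only on $\tau,\kappa,c$, the constants in the assumptions and, when $c=\kappa$, the regularization parameter.*

The proof, in Appendix C, works one timeslot at a time. Up to a multiple of the recent movement, no comparator beats the benchmark, and the policy's best window exceeds it by at most $c\,g_t(\pi_t)$. The benchmark then cancels.

### 3.2 Sharpness of the Statement

Theorem 1 of [5] is the case $c=1$ of (4), written there with an equality sign and proved as an upper bound. Our theorem gives that case for all policies when $\sigma^2<M$, and for regularized policies when $\sigma^2\le M$. The latter condition is automatic if the noise level is identified with the regularization parameter in $(0,1]$, as in the notation of [5]. These conditions cannot be dropped.

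**Proposition 2.** *For all $\sigma$ and $M$, there are instances with an optimal comparator in which:*

1. *the bound (4) fails for every $c<\kappa$, although all designs are regularized;*
2. *the reverse of (4) fails for every $c\ge\kappa$;*
3. *the bound (4) fails for $c=\kappa$ and an unregularized policy.*

The instances are given in Appendix D. Thus Theorem 1 proves the original bound for every $(\sigma,M)$ at which it is true, and corrects its coefficient for the others.

## 4 Conclusion

The decoupling theorem follows from one error formula and a comparison within each timeslot. The comparator needs no regularization, and the policy needs it only to attain the limiting coefficient $\sigma^2/M$. We have not revisited the mirror-descent bounds that [5] substitutes into the theorem to obtain its Corollary 1. A natural next question is whether the gap can replace regularization in that analysis too.

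# Technical Appendix

## A Formal Assumptions and Definitions

The assumptions and Definition 1 are those of [5]. We rename the regularization parameter $\alpha$ to distinguish it from the noise level.

**Assumption 1.** $\|x\|_2\le D_{\mathcal X}$ on $\mathcal X$, and $\|x\|_2\le D_{\mathcal Z}$ on $\mathcal Z$.

**Assumption 2.** $\|\beta_t^\star\|_2\le B^\star$ for all $t$.

**Assumption 3.** $\sum_{x\in\mathcal X}xx^\top\succeq|\mathcal X|\,\omega I$ for some $\omega>0$.

**Definition 1.** Fix $\alpha\in(0,1]$. A design is *regularized* if each of its entries is at least $\alpha/((1+\alpha)|\mathcal X|)$.

**Definition 2.** The *recent movement* of $\Pi$ at time $t$ is
$$\lambda_t(\Pi)=\max_{t-\tau\le s,s'\le t}\|\pi_s-\pi_{s'}\|_1 .$$

In Appendix B we fix $t>\tau$ and $k$, and abbreviate $r=r_t$, $\lambda=\lambda_t(\Pi)$ and $L=B^\star\max(D_{\mathcal X},D_{\mathcal Z})$. For $x\in\mathcal X$ and $s$ in the window,
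$$|x\cdot\beta^\star_s|\le L,\qquad |b|\le2L,\qquad \|\pi_s-\bar\pi\|_1\le\lambda\le2,\qquad r^2\le D_{\mathcal Z}^2/\omega .$$
The last bound follows by evaluating $v_t$ at the uniform design.

## B Technical Lemmas

### B.1 Proof of Proposition 1

*Proof.* The prediction is $\frac1{nM}\sum_{s,x}a_x(\bar\pi)Y_{s,x}$. By (1), its variance is
$$\frac\kappa n\sum_x\bar\pi_xa_x(\bar\pi)^2=\frac\kappa n\big(r^2+g_t(\bar\pi)\big),$$
and its mean is
$$\frac1n\sum_{s,x}\pi_{s,x}\,a_x(\bar\pi)\,x\cdot\beta_s^\star=\frac1n\sum_sx_t\cdot\beta_s^\star+e .$$
Its bias is therefore $b+e$. Adding $\sigma^2$, the variance and the squared bias gives (2). $\square$

### B.2 The Gap Controls the Prediction Weights

This lemma is needed only for unregularized designs. Inequalities between vectors are entrywise, and $0/0=0$.

**Lemma 1.** *Let $v_t(\pi)<\infty$ and write $a_x=a_x(\pi)$. If the design $\pi'$ is positive wherever $\pi_xa_x\neq0$, then*
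$$v_t(\pi')\le\sum_x\frac{\pi_x^2a_x^2}{\pi'_x}.\tag{5}$$
*If $0\le w\le\rho\pi$ for a scalar $\rho\ge0$, then*
$$\Big(\sum_xw_xa_x^2\Big)^{1/2}\le\sqrt{\rho\,g_t(\pi)}+r\sqrt{\|w\|_1}.\tag{6}$$

*Proof.* Both claims are trivial if $x_t=0$, so assume $x_t\ne0$. By the first identity in (1), $x_t$ lies in the span of the support of $\pi'$, so $0<v_t(\pi')<\infty$. Cauchy–Schwarz in the second identity gives $v_t(\pi')^2\le\big(\sum_x\pi_x^2a_x^2/\pi'_x\big)\,v_t(\pi')$, which is (5).

Let $m=\sum_x\pi_x|a_x|>0$. Taking $\pi'_x=\pi_x|a_x|/m$ in (5) shows that $r\le m$. Hence
$$\sum_x\pi_x(|a_x|-r)^2=v_t(\pi)-2rm+r^2\le g_t(\pi).$$
Now (6) is the triangle inequality for $|a_x|=(|a_x|-r)+r$ in the $w$-weighted Euclidean norm. $\square$

### B.3 Comparison with the Benchmark

**Lemma 2.** *Let $c\ge\kappa$. There is a constant $C$, with the dependence stated in Theorem 1, such that every design sequence $\Pi$ satisfies*
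$$f_t(k;\Pi)\ge h_t(k)-C\lambda_t(\Pi).\tag{7}$$
*If $c>\kappa$ or $\Pi$ is regularized, then also*
$$\min_{j\in\mathcal T}f_t(j;\Pi)\le h_t(k)+c\,g_t(\pi_t)+C\lambda_t(\Pi).\tag{8}$$

*Proof.* Write $g=g_t(\pi_t)$ and $G=g_t(\bar\pi)$. Part 1 alone covers the setting of the proof in [5].

**Part 1: regularized designs.** Both $V(\pi_t)$ and $V(\bar\pi)$ dominate $\frac{\alpha\omega}{2}I$. Their prediction weights are therefore at most $A=2D_{\mathcal X}D_{\mathcal Z}/(\alpha\omega)$ in absolute value. The definition of $e$ and the identity (1) give
$$|e|\le LA\lambda,\qquad |G-g|=\Big|\sum_x(\pi_{t,x}-\bar\pi_x)\,a_x(\pi_t)\,a_x(\bar\pi)\Big|\le A^2\lambda .$$
By (2),
$$\Big|f_t(k;\Pi)-h_t(k)-\frac\kappa ng\Big|\le\big(\kappa A^2+4L^2A+2L^2A^2\big)\lambda .$$
Since $0\le\frac\kappa ng\le cg$, both (7) and (8) follow.

**Part 2: the bound (7) for arbitrary designs.** We may assume $G<\infty$. The vector $w_x=\frac1n\sum_s|\pi_{s,x}-\bar\pi_x|$ satisfies $w\le2\bar\pi$ and $\|w\|_1\le\lambda$. Cauchy–Schwarz and (6) give
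$$|e|\le L\sum_xw_x|a_x(\bar\pi)|\le L\big(\sqrt{2\lambda G}+r\lambda\big).\tag{9}$$
Drop $e^2$ from (2) and complete the square in $\sqrt G$:
$$f_t(k;\Pi)-h_t(k)\ge\frac\kappa nG-4L^2\big(\sqrt{2\lambda G}+r\lambda\big)\ge-\Big(\frac{8nL^4}{\kappa}+4L^2r\Big)\lambda .$$

**Part 3: the bound (8) for arbitrary designs and $c>\kappa$.** If $(c-\kappa)g\ge\kappa r^2$, the shortest window suffices:
$$f_t(0;\Pi)=\sigma^2+\kappa r^2+\kappa g\le h_t(k)+cg .$$
Otherwise $g<\kappa r^2/(c-\kappa)=\mathcal O(1)$, and we use window $k$. Since $\pi_t\le n\bar\pi$, the vector
$$w'_x=\pi_{t,x}\,\frac{\max(\pi_{t,x}-\bar\pi_x,\,0)}{\bar\pi_x}$$
satisfies $w'\le(n-1)\pi_t$, $\|w'\|_1\le n\lambda$ and $\pi_{t,x}^2/\bar\pi_x\le\pi_{t,x}+w'_x$. Apply (5) with $(\pi,\pi')=(\pi_t,\bar\pi)$, and then (6):
$$G\le g+\sum_xw'_xa_x(\pi_t)^2\le g+\big(\sqrt{(n-1)g}+r\sqrt{n\lambda}\big)^2\le n\big(\sqrt g+r\sqrt\lambda\big)^2.\tag{10}$$
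Together with (9), this gives $|e|=\mathcal O(\sqrt{\lambda g}+\lambda)$. In particular $e=\mathcal O(1)$, so $2be+e^2=\mathcal O(|e|)$. Substituting these bounds and (10) into (2) yields, for a constant $K$,
$$f_t(k;\Pi)-h_t(k)\le\kappa g+K\big(\sqrt{\lambda g}+\lambda\big)\le cg+\Big(K+\frac{K^2}{4(c-\kappa)}\Big)\lambda .$$
The last step is the AM–GM inequality. $\square$

## C Proof of Theorem 1

*Proof.* Take $k=\tau_t^\star$. Apply (7) to $\Pi^\star$ and (8) to $\Pi$. The benchmark is the same in both, so
$$\xi_t-f_t(\tau_t^\star;\Pi^\star)\le\Big[\xi_t-\min_{j\in\mathcal T}f_t(j;\Pi)\Big]+c\,g_t(\pi_t)+C\big(\lambda_t(\Pi)+\lambda_t(\Pi^\star)\big).$$
We have $\lambda_t(\Pi)\le\sum_{s=t-\tau}^{t-1}\|\pi_{s+1}-\pi_s\|_1$, and each increment occurs for at most $\tau$ values of $t$. The same holds for $\Pi^\star$. Sum over $t>\tau$, add the nonnegative terms $c\,g_t(\pi_t)$ for $t\le\tau$ to the right side, and take expectations:
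$$\mathfrak R_T\le\mathfrak R_T^b+c\,\mathfrak R_T^v+\tau C\big(P_T^v+P_T^{\star,v}\big).\qquad\square$$

## D Proof of Proposition 2

*Proof.* Let $\mathcal X=\{(1,0),(0,1)\}$, $\beta_t^\star=0$ and $x_t=(1,1)$. A design $(p,1-p)$ has objective $1/p+1/(1-p)$, so $r_t^2=4$. There is no bias, so the longest window is always best. Let the policy always use it, which gives $\mathfrak R_T^b=0$. The constant design $(\frac12,\frac12)$ with window $\tau$ is an optimal comparator, and $P_T^{\star,v}=0$.

**Claims 1 and 2.** Let the policy always play $(\frac13,\frac23)$, which is regularized for every $\alpha\in(0,1]$. Then
$$P_T^v=0,\qquad\mathfrak R_T^v=\frac T2,\qquad\mathfrak R_T=\frac{\kappa(T-\tau)}{2(\tau+1)} .$$
Taking $\tau=0$ proves Claim 1, and taking $\tau=1$ proves Claim 2.

**Claim 3.** Take $\tau=1$ and change the first query to $x_1=0$, so that $g_1=0$. Let the policy play $\pi_t=(\varepsilon_t,1-\varepsilon_t)$, where $\varepsilon_T=\frac14$ and $\varepsilon_{t-1}=\varepsilon_t^2$. Then $P_T^v\le\frac12$. Each slot $t\ge2$ contributes
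$$\kappa\Big(\frac1{\varepsilon_t+\varepsilon_t^2}+\frac1{2-\varepsilon_t-\varepsilon_t^2}-2\Big)\ge\kappa\Big(\frac1{\varepsilon_t}-\frac52\Big)$$
to $\mathfrak R_T$, whereas
$$g_t(\pi_t)=\frac1{\varepsilon_t}+\frac1{1-\varepsilon_t}-4\le\frac1{\varepsilon_t}-\frac83 .$$
Hence $\mathfrak R_T-\mathfrak R_T^b-\kappa\,\mathfrak R_T^v\ge\kappa(T-1)/6$, while both path lengths stay bounded. $\square$
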